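# Trace norm interpolation for multi-task learning with scarce data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace norm regularization jointly learns regression tasks that share a low-dimensional representation. Its error bounds ask for a penalty that dominates the noise. We study the opposite choice: the matrix of smallest trace norm that fits every noisy label exactly. For Gaussian features and a bounded signal-to-noise ratio, we determine the singular values of its error matrix up to a remainder of the size of the minimax rate. With $T\ge d$ tasks of rank $r$ in dimension $d$, and $m$ samples per task, its worst-case squared error per task is of order $\sigma^2\big(r/m+m^{2/5}d^{-1/10}T^{-3/10}+m/d\big)$. Interpolation is therefore minimax optimal exactly when data are scarce enough. Beyond that point we find the leading constant of the error, and we show that the interpolator still learns the shared representation.

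## 1 Introduction

Multi-task learning compensates for small datasets by pooling related problems. In its simplest model, the parameters of $T$ linear regressions lie in a common $r$-dimensional subspace of $\mathbb R^d$, and a trace norm penalty encourages this structure. Boursier, Konobeev and Flammarion (2022) bounded the error of the resulting estimator when each task has only $m<d$ samples.

Their proof takes a penalty larger than the effective noise level, so that the error matrix is close to low rank. This work addresses a question that such arguments cannot reach: *when the tasks have few samples, is any regularization needed?* As the penalty vanishes, the estimator interpolates the labels, and the trace norm only selects one interpolator among many.

Single-task results give little reason for optimism. With isotropic features and $m\ll d$, minimum $\ell_2$-norm interpolation misses almost all of the signal. Minimum $\ell_1$-norm interpolation, the vector analogue of our estimator, converges only at a logarithmic rate (Wang et al., 2022).

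**Contributions.** We show that the trace norm behaves much better, and we quantify this with matching upper and lower bounds.

**Theorem 1 (informal).** *Let the features be Gaussian, the signal-to-noise ratio be of order one, $T\ge d\gtrsim\log T$ and $r\ll m\ll d$. In the worst case over $M^*$ of rank at most $r$, the minimum trace norm interpolator satisfies*
$$\frac1T\,\mathbb E\|\hat M-M^*\|_F^2\;\asymp\;\sigma^2\left(\frac rm+\Big(\frac md\Big)^{2/5}\Big(\frac dT\Big)^{3/10}+\frac md\right).$$

No logarithmic factor is hidden. The first term is the error of an oracle that knows the subspace, and the other two are the price of fitting the noise. Interpolation thus attains the oracle rate if and only if
$$m\lesssim m_\star:=\min\big\{r^{5/7}d^{1/14}T^{3/14},\ \sqrt{rd}\big\}.$$
In this whole range, the bound of Boursier et al. for the tuned estimator is no better than the error of the zero matrix. For larger $m$, the price dominates and does not depend on $M^*$ to first order. For instance, when $T=d$ and $m_\star\ll m\ll d$, the squared error per task is asymptotically $\frac47\big(\frac{15\pi m}{64\sqrt2\,d}\big)^{2/5}\sigma^2$.

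The analysis meets two difficulties. Applying the usual Gaussian min-max theorem to $T$ independent designs loses a factor $2^T$ in probability. Moreover, a small trace norm does not prevent a few tasks from carrying a large error. Section 4 handles both, and Section 5 derives guarantees for a new task.

## 2 Model

**Notations.** For $M\in\mathbb R^{d\times T}$, $M_t$ is its $t$-th column and $\lambda(M)=(\lambda_i(M))_{i\le d}$ lists its singular values in decreasing order. Its trace, Frobenius and operator norms are $\|M\|_*$, $\|M\|_F$ and $\|M\|_{\rm op}$. The letter $c$ denotes universal positive constants that may change between occurrences. We often use Mirsky's inequality $\|\lambda(M)-\lambda(N)\|\le\|M-N\|_F$.

**Model.** For each task $t\in[T]$, we observe $X_t\in\mathbb R^{m\times d}$ and $y_t=X_tM^*_t+\varepsilon_t$, where $\operatorname{rank}(M^*)\le r$ and $r\ge1$.

**Assumption 1 (Gaussian design).** The entries of the $X_t$ are $\mathcal N(0,1)$, those of the $\varepsilon_t$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent.

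**Assumption 2 (Bounded tasks).** $M^*$ belongs to $\mathcal W=\{M:\max_t\|M_t\|^2\le C\}$.

We set $\kappa=\sqrt{1+C/\sigma^2}$ and write $c_\kappa$ for constants that depend only on $\kappa$. No incoherence or conditioning of $M^*$ is required. Throughout, for a large constant $c_0$,
$$T\ge d\ge c_0\log T,\qquad c_0r\le m\le d/c_0. \tag{1}$$
In particular, $m$ may stay constant while $d$ and $T$ grow.

## 3 Related work

Table 1 compares error bounds for this model. Rohde and Tsybakov (2011) analyze trace norm regularization for $m\gtrsim d$. Boursier et al. (2022) allow any $m$, but lose a factor $d/m$. Their result holds with high probability for sub-Gaussian features, whereas ours holds in expectation for Gaussian ones. Tripuraneni et al. (2021) analyze a rank-$r$ factorization. Sharp rates for the shared subspace are studied by Niu et al. (2024) and Cai et al. (2026).

| Estimator | $\lVert\hat M-M^*\rVert_F^2/(\sigma^2T)$ | Samples per task | Tuned with |
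|---|---|---|---|
| Trace norm penalty (Rohde and Tsybakov) | $r/m$ | $\Omega(d)$ | $\sigma$ |
| Factorization (Tripuraneni et al.) | $r/m$ | $\Omega(r^4\log T)$ | $r$ |
| Trace norm penalty (Boursier et al.) | $rd/m^2$ | any $m\le d$ | $\sigma$, $C$ |
| **Interpolation (Corollary 4)** | $r/m+m^{2/5}d^{-1/10}T^{-3/10}+m/d$ | as in (1) | nothing |
| **Interpolation, then rank $r$ (Corollary 9)** | $r/m$ | as in (1) | $r$ |

*Table 1: Orders of the bounds for $T\ge d$ and $C\asymp\sigma^2$. Logarithms and conditioning parameters are omitted from earlier results.*

Benign overfitting is well understood for the $\ell_2$ norm (Bartlett et al., 2020). With $n$ isotropic samples, the $\ell_1$ norm gives the rate $\sigma^2/\log(d/n)$ (Wang et al., 2022), while some intermediate $\ell_p$ norms give nearly optimal rates (Donhauser et al., 2022). Barzilai and Shamir (2026) study general norms and distributions in single-task regression. The closest result we know for the trace norm is due to Chinot et al. (2022), who bound the interpolation error by the order of the noise level under dense Gaussian measurements. Such a bound does not give consistency.

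Our proof pairs a bound on the norm of the interpolator with a uniform inequality, as in Koehler et al. (2021). The use of Gordon's (1985) comparison in both directions goes back to Stojnic (2013) and Thrampoulidis et al. (2015). Akhtiamov et al. (2024) extend it to independent blocks, at a cost exponential in their number. We avoid this cost by keeping Gordon's correction terms and absorbing them with curvature. The link between trace norm minimization and singular value soft thresholding appears in Donoho et al. (2013). An exponent $2/5$ arising from a square-root spectral edge was also predicted for vector spin glasses by Hastings (2000).

## 4 Bound on the estimation error

We consider any measurable choice of
$$\hat M\in\operatorname*{argmin}\big\{\|M\|_*:\ X_tM_t=y_t\text{ for all }t\in[T]\big\}.$$

Its error is described by quantities that depend only on $(m,d,T)$. Let $G\in\mathbb R^{d\times T}$ be standard Gaussian and let $s_i=\mathbb E\lambda_i(G)$. Define $\theta>0$ as the solution of
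$$\sum_{i=1}^d s_i(s_i-\theta)_+=mT,$$
and set
$$h_i=(s_i-\theta)_+,\qquad \rho^2=\frac{\|h\|^2}{\theta\|h\|_1},\qquad \omega=\sqrt{1+\rho^2},\qquad \tau=\frac{\omega}{\sqrt m},\qquad\beta=\tau\|h\|_1 .$$
Since $mT=\theta\|h\|_1+\|h\|^2$, we have
$$\tau\|h\|=\rho\sqrt T,\qquad \theta\beta=T\sqrt m/\omega. \tag{2}$$

**Theorem 2.** *Under Assumptions 1 and 2, if (1) holds with $c_0$ large enough depending only on $\kappa$, then*
$$\mathbb E\sum_{i=1}^d\Big(\lambda_i(\hat M-M^*)-\sigma\tau h_i\Big)^2\le c_\kappa\,\sigma^2\frac{rT}m .$$
*In particular, $\mathbb E\big(\|\hat M-M^*\|_F-\sigma\rho\sqrt T\big)^2\le c_\kappa\sigma^2rT/m$.*

Thus $\sigma^2\rho^2$ is the price per task of interpolation. The next lemma, proved in Appendix A.2, evaluates it.

**Lemma 3 (Price of interpolation).** *If (1) holds with a large universal $c_0$, then $\theta$ is well defined, $\sqrt T/2\le\theta\le2\sqrt T$, $\rho\le 1$, and*
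$$\rho^2\asymp m^{2/5}d^{-1/10}T^{-3/10}+m/d .$$
*Moreover,*
$$\rho^2\sim\frac47\left(\frac{15\pi\, m\,T^{3/4}}{8\sqrt2\,d^{1/4}(\sqrt T+\sqrt d)^3}\right)^{2/5}\ \text{ if }\frac{m^2T}{d^3}\to0,\qquad \rho^2\sim\frac m{d-m}\ \text{ if }\frac{m^2T}{d^3}\to\infty .$$

Every interpolator has squared error at least $\|X_t^+\varepsilon_t\|^2$ on task $t$, where $X_t^+$ is the pseudo-inverse. The mean of this quantity is $\sigma^2m/(d-m-1)$. When $T\gg d^3/m^2$, the price is therefore asymptotically the smallest possible.

**Corollary 4.** *In the setting of Theorem 2, suppose $C\ge\sigma^2$. The supremum of $\mathbb E\|\hat M-M^*\|_F^2$ over $M^*\in\mathcal W$ of rank at most $r$ is of order $\sigma^2T(r/m+\rho^2)$, with constants depending only on $\kappa$. It is of the order of the minimax risk if and only if $m\lesssim m_\star$.*

*Proof.* Consider the matrices whose first $r$ rows have entries $\pm\sigma/\sqrt m$ and whose other rows vanish. They lie in $\mathcal W$, and two of them that differ by one sign give data laws at Kullback–Leibler divergence $2$. By Assouad's lemma, the minimax risk is at least $c\sigma^2rT/m$. Corollary 9 below shows that this order is attained. Theorem 2 gives the upper bound for $\hat M$, and also the lower bound when $\rho^2\ge4c_\kappa r/m$. Otherwise the minimax bound gives it. The last claim follows from Lemma 3. ∎

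Projecting the interpolator on $\mathcal W$ yields universal constants at every signal-to-noise ratio.

**Theorem 5.** *Under Assumptions 1 and 2, if (1) holds with a large universal $c_0$, the Euclidean projection of $\hat M$ on $\mathcal W$ satisfies*
$$\mathbb E\|\Pi_{\mathcal W}\hat M-M^*\|_F^2\le2\sigma^2\rho^2T+c\,(\sigma^2+C)\frac{rT}m .$$

By homogeneity, we take $\sigma=1$ in the rest of this section and in the appendix. Then $\|M^*_t\|\le\kappa$, and (2) gives $\sqrt{mT}/3\le\beta\le2\sqrt{mT}$.

### 4.1 Cost of fitting the noise

Define
$$\Lambda=\min_{\max_t\|\Delta_t\|\le4}\Big\{\|\Delta\|_*+2\Big(\sum_t\|X_t\Delta_t-\varepsilon_t\|^2\Big)^{1/2}\Big\}.$$
Let $\mathcal E_0$ be the event that the $m$-th singular value of every $X_t$ is at least $\sqrt d/2$. It has probability at least $1-Te^{-d/32}$ (Davidson and Szarek, 2001, Theorem II.13). On $\mathcal E_0$, applying the pseudo-inverses $X_t^+$ to the residuals gives a correction whose trace norm is at most the second term above. Hence
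$$\|\hat M\|_*\le\|M^*\|_*+\Lambda\qquad\text{on }\mathcal E_0. \tag{3}$$

**Lemma 6 (Cost of the noise).** *$\Lambda$ is a $9$-Lipschitz function of $(X_t,\varepsilon_t)_t$, and $\mathbb E(\Lambda-\beta)_+\le c\sqrt{T/m}$.*

The proof is in Appendix A.3. The relative precision $1/m$ is essential, because any relative slack in the trace norm reappears as squared error per task.

### 4.2 Stability of near-optimal interpolators

Let $\mu=1/72$ and $\varphi(x)=\min(x^2,|x|)$. We measure the distance to the predicted error profile by
$$\Gamma(\Delta)=\min_J\Big\{\sum_t\varphi(\|\Delta_t-J_t\|)+\|\lambda(J)-\tau h\|^2\Big\},$$
where $J$ ranges over the matrices whose columns all have norm $\rho$.

**Lemma 7 (Uniform stability).** *There is a random variable $W\ge0$ with $\mathbb EW\le c\kappa rT/\sqrt m$ such that, simultaneously for all $N\in\mathbb R^{d\times T}$,*
$$\mu\sqrt m\,\Gamma(N-M^*)\le\sum_t\|X_tN_t-y_t\|+\theta\big(\|N\|_*-\|M^*\|_*-\beta\big)+\frac{\|N-M^*\|_F^2}{\kappa m^3}+W. \tag{4}$$

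The proof is in Appendix A.4. We first apply this lemma to matrices with bounded columns. Set $R=600\kappa$ and $\bar y=2\kappa\sqrt m$. Since $\|M^*_t+J_t\|\le2\kappa$, every $N$ satisfies
$$\Gamma(N-M^*)\ge\tfrac12\sum_{t:\|N_t\|\ge R}\|N_t\|. \tag{5}$$

Let $M$ interpolate all tasks, except possibly one on which its column is zero. Let $N$ be obtained by shrinking to norm $R$ the columns of $M$ that are longer, and let $n$ be their number. Then
$$\sum_t\|X_tN_t-y_t\|\le(n+1)\bar y+\sum_t(\|y_t\|-\bar y)_+,$$
and (5) gives $n\bar y\le\frac\mu2\sqrt m\,\Gamma(N-M^*)$. Therefore
$$\tfrac\mu2\sqrt m\,\Gamma(N-M^*)\le\theta\big(\|N\|_*-\|M^*\|_*-\beta\big)+Z, \tag{6}$$
$$Z:=W_R+\bar y+\sum_t(\|y_t\|-\bar y)_++c\kappa T/m^3 .$$
Here $W_R\le W$ is the least nonnegative number that can replace $W$ in (4) for all matrices with columns of norm at most $R$. The variable $Z$ does not depend on $M$. It is $c\kappa\sqrt T$-Lipschitz in $(X_t,\varepsilon_t)_t$, and $\mathbb EZ\le c\kappa rT/\sqrt m$.

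Finally, $x^2\le2R\varphi(x)$ for $0\le x\le2R$, so
$$\|N-M^*\|_F\le\rho\sqrt T+\sqrt{2R\,\Gamma(N-M^*)}. \tag{7}$$

*Proof of Theorem 5.* Take $M=\hat M$. Shrinking columns does not increase any singular value. So (3), (6) and Lemma 6 give $\mathbb E[\Gamma(N-M^*)\mathbf 1_{\mathcal E_0}]\le c\kappa rT/m$. Since $\Pi_{\mathcal W}\hat M=\Pi_{\mathcal W}N$ and $M^*\in\mathcal W$, inequality (7) bounds the error on $\mathcal E_0$. The complement contributes at most $4CT\cdot Te^{-d/32}\le4CT/m$. ∎

### 4.3 Share of a single task

The function $\varphi$ grows only linearly, so Lemma 7 alone does not control the squared error of long columns. Define the share of task $t$ in the trace norm as $q_t(M)=[(M^\top M)^{1/2}]_{tt}$. The SVD gives a factorization $M=L_1L_2$ with $\|L_1\|_F^2=\|M\|_*$, in which column $t$ of $L_2$ has squared norm $q_t(M)$. Hence, for any $a\in\mathbb R^T$,
$$\|M\operatorname{diag}(a)\|_*\le\|M\|_*+\tfrac12\sum_t(a_t^2-1)q_t(M),\qquad\|M_t\|^2\le\|M\|_*\,q_t(M). \tag{8}$$

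Let
$$\mathcal E=\mathcal E_0\cap\{\Lambda\le\mathbb E\Lambda+\sqrt T\}\cap\{Z\le\mathbb EZ+\kappa T\}.$$
Gaussian concentration and (1) give $\mathbb P(\mathcal E^c)\le e^{-cd}$.

**Lemma 8 (Shares are balanced).** *In the setting of Theorem 2, for all $t$ and all integers $1\le j\le m/4$,*
$$\mathbb E\big[q_t(\hat M)^j\,\mathbf 1_{\mathcal E}\big]\le\big(72\kappa^2\sqrt{m/T}\big)^j.$$

The proof, in Appendix A.5, leaves task $t$ out. Fitting the noise of the other tasks already uses many directions, and task $t$ can reuse them cheaply.

### 4.4 Proof of Theorem 2

The idea is to make the long columns of $\hat M$ even longer. By Lemma 8 this costs little trace norm, and it turns the linear growth of $\varphi$ into a quadratic one.

Set $\bar q=144\kappa^2\sqrt{m/T}$ and $R'=10^5\kappa^2$, so that $\bar y+\theta\bar q\le\mu\sqrt mR'/4$. Split the tasks with $\|\hat M_t\|>R'$ into two sets. The set $S$ contains those with $q_t(\hat M)\le\bar q$ and $\|y_t\|\le\bar y$, and $S'$ contains the others.

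Let $N=\hat M\operatorname{diag}(a)$, with $a_t=\|\hat M_t\|/R'$ on $S$ and $a_t=1$ elsewhere. For $t\in S$ we have $\|N_t\|=R'a_t^2$. By (8) and (5),
$$\sum_t\|X_tN_t-y_t\|+\theta\big(\|N\|_*-\|\hat M\|_*\big)\le(\bar y+\theta\bar q)\sum_{t\in S}a_t^2\le\tfrac\mu2\sqrt m\,\Gamma(N-M^*).$$
Together with (3) and (4), this gives on $\mathcal E$
$$\tfrac\mu2\sqrt m\,\Gamma(N-M^*)\le\theta(\Lambda-\beta)_++W+\frac{c_\kappa}{m^3}\Big(T+\sum_t\|\hat M_t\|^4\Big).$$

On $\mathcal E$, we have $\|\hat M\|_*\le\kappa\sqrt{rT}+\Lambda\le c_\kappa\sqrt{mT}$. So (8) and Lemma 8 yield
$$\mathbb E\big[\|\hat M_t\|^4\mathbf 1_{\mathcal E}\big]\le c_\kappa m^2. \tag{9}$$
Lemmas 6 and 7 then show that $\mathbb E[\Gamma(N-M^*)\mathbf 1_{\mathcal E}]\le c_\kappa rT/m$.

Let $\hat\Delta=\hat M-M^*$ and let $J$ attain the minimum in $\Gamma(N-M^*)$. For every $t\notin S'$,
$$\|\hat\Delta_t-J_t\|^2\le8R'\varphi(\|N_t-M^*_t-J_t\|).$$
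Indeed, if $\|\hat M_t\|\le R'$, then $N_t=\hat M_t$ and $\|\hat\Delta_t-J_t\|\le2R'$. If $t\in S$, the left side is at most $4\|\hat M_t\|^2=4R'\|N_t\|$. Mirsky's inequality now gives
$$\|\lambda(\hat\Delta)-\tau h\|^2\le16R'\,\Gamma(N-M^*)+8\sum_{t\in S'}\|\hat M_t\|^2 .$$
By Lemma 8 and Gaussian concentration, $\mathbb P(\{t\in S'\}\cap\mathcal E)\le2^{-\lfloor m/4\rfloor}+e^{-m/2}$. By (9) and Cauchy–Schwarz, the last sum has expectation at most $c_\kappa T/m$ on $\mathcal E$.

It remains to treat $\mathcal E^c$. We always have
$$\|\hat\Delta\|_F\le2\|M^*\|_*+\Big(d\sum_t\|X_t^+\varepsilon_t\|^2\Big)^{1/2}.$$
Each $\|X_t^+\varepsilon_t\|^2$ is distributed as a ratio $\chi^2_m/\chi^2_{d-m+1}$ of independent variables, so $\mathbb E\|\hat\Delta\|_F^4\le c_\kappa(mT)^2$. The event $\mathcal E^c$ thus contributes at most $c_\kappa mTe^{-cd}\le c_\kappa T/m$. This proves the first claim, and the second follows from (2). ∎

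## 5 Meta-learning: transfer on a new task

Theorem 2 shows that the fitted noise is spread over many small singular values. Keeping the leading ones removes its price entirely.

Following the transfer procedure of Boursier et al. (2022), let $\tilde M$ be a best rank-$r$ approximation of $\hat M$, with left singular vectors $\tilde U\in\mathbb R^{d\times r}$. A new task has $m$ samples and a parameter $u$ in the column space of $M^*$, with $\|u\|^2\le C$. Let $\tilde u$ be its least squares estimate in the span of $\tilde U$.

**Corollary 9.** *In the setting of Theorem 2, $\mathbb E\|\tilde M-M^*\|_F^2\le c_\kappa\sigma^2rT/m$. If moreover $\nu=r\lambda_r(M^*)^2/T$ is positive, then*
$$\mathbb E\|\tilde u-u\|^2\le c_\kappa\,\sigma^2\frac rm\Big(1+\frac{Cr}\nu\Big).$$

*Proof.* The inequality $\|\tilde M-\hat M\|_F\le\|M^*-\hat M\|_F$ gives $\|\tilde M-M^*\|_F^2\le2\langle\tilde M-M^*,\hat M-M^*\rangle$. Since $\tilde M-M^*$ has rank at most $2r$,
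$$\|\tilde M-M^*\|_F^2\le4\sum_{i\le2r}\lambda_i(\hat M-M^*)^2 .$$
The first claim follows from Theorem 2 and $\tau h_1\le c\sqrt{T/m}$.

Let $b=\|(I-\tilde U\tilde U^\top)u\|$. Write $u=M^*z$ with $\|z\|\le\sqrt C/\lambda_r(M^*)$. Then $b^2\le Cr\|\tilde M-M^*\|_F^2/(T\nu)$. Given $\tilde U$, Gaussian least squares has risk $b^2+(\sigma^2+b^2)\,r/(m-r-1)$, which gives the second claim. ∎

The corresponding bound of Boursier et al. contains a term of order $C^2r^2d/(m^2\nu)$. In our setting, the dimension $d$ no longer appears.

## 6 Conclusion

With scarce data, the trace norm can fit all the noise and still learn at the oracle rate. This stops being true at $m\asymp m_\star$, after which the error is governed by the largest singular values of a Gaussian matrix.

The proofs rely on Gaussian features, and the constant $c_0$ is not optimized. Without the final projection, our constants also depend on the signal-to-noise ratio. Whether the same profile holds for other feature distributions, or for $m$ close to $d$, remains open.

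## Appendix A. Proofs

### A.1 Auxiliary results

We write $O_*(1)$ for a random variable whose $j$-th absolute moment is bounded, for every $j$, by a constant depending only on $j$.

**Gaussian comparison.** Gordon's (1985) theorem concerns centered Gaussian arrays $(P_{ij})$ and $(A_{ij})$ such that $\mathbb EP_{ij}P_{i'j'}\ge\mathbb EA_{ij}A_{i'j'}$, with equality when $i=i'$. For any deterministic $\psi$, it states that $\min_i\max_j(P+\psi)_{ij}$ stochastically dominates $\min_i\max_j(A+\psi)_{ij}$.

Let $G\in\mathbb R^{d\times T}$, $k_t\in\mathbb R^m$ and $\gamma_t,\gamma'_t\in\mathbb R$ be standard Gaussian, independent of each other and of the data. With $\omega_t=\sqrt{1+\|\Delta_t\|^2}$ and $w\in\mathbb R^{m\times T}$, define
$$P(\Delta,w)=\sum_t\langle w_t,X_t\Delta_t-\varepsilon_t\rangle+\sum_t\gamma_t\|w_t\|\omega_t,$$
$$A(\Delta,w)=\sum_t\omega_t\langle k_t,w_t\rangle+\sum_t\|w_t\|\big(\gamma'_t-\langle G_t,\Delta_t\rangle\big).$$
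The covariance of $P$ minus that of $A$ equals
$$\sum_t\big(\omega_t\omega_t'-1-\langle\Delta_t,\Delta'_t\rangle\big)\big(\|w_t\|\|w'_t\|-\langle w_t,w'_t\rangle\big).$$
This is nonnegative, and it vanishes if $\Delta=\Delta'$ or $w=w'$. Hence, for compact index sets and continuous $\psi$, in the stochastic order,
$$\min_\Delta\max_w(P+\psi)\succeq\min_\Delta\max_w(A+\psi),\qquad\max_w\min_\Delta(P+\psi)\preceq\max_w\min_\Delta(A+\psi). \tag{10}$$
The first comparison extends to the infimum over all $\Delta$ by a monotone limit.

**Absorption.** For $\xi,x\ge0$ and $\kappa\ge1$,
$$\xi x\le\mu\sqrt m\,\varphi(x)+\frac{x^2}{4\kappa m^3}+\Phi(\xi),\qquad\Phi(\xi):=\frac{\xi^2}{\mu\sqrt m}+\kappa m^3(\xi-\mu\sqrt m)_+^2. \tag{11}$$
To see this, write $\xi=\min(\xi,\mu\sqrt m)+(\xi-\mu\sqrt m)_+$. Use Young's inequality on the second part, and also on the first when $x\le1$.

If $\xi\le\mu\sqrt m/2+O_*(1)$, Markov's inequality with the ninth moment gives
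$$\mathbb E\Phi(\xi)\le c(\mathbb E\xi^2+\kappa)/\sqrt m. \tag{12}$$

**The matrix $G$.** We have $\operatorname{Var}\lambda_i(G)\le1$ by the Poincaré inequality, and $|s_i-\sqrt T|\le\sqrt d$ (Davidson and Szarek, 2001, Theorem II.13).

Write $G=\sum_i\lambda_i(G)u_iv_i^\top$, where the two frames are uniformly distributed, independent of each other and of $\lambda(G)$. Decompose $G=\theta Q+H+H'$ with
$$\theta Q=\sum_i\min(s_i,\theta)u_iv_i^\top,\qquad H=\sum_ih_iu_iv_i^\top,\qquad H'=\sum_i(\lambda_i(G)-s_i)u_iv_i^\top .$$
For each $t$, the vector $(v_i(t))_{i\le d}$ consists of $d$ coordinates of a uniform unit vector in $\mathbb R^T$. For deterministic $0\le b_i\le4T$, concentration on the sphere gives
$$\Big(\sum_ib_iv_i(t)^2\Big)^{1/2}=\Big(\frac1T\sum_ib_i\Big)^{1/2}+O_*(1). \tag{13}$$
In particular, $\|H_t\|=\rho/\tau+O_*(1)$. Minkowski's inequality applied to $\sum_i(\lambda_i(G)-s_i)^2v_i(t)^2$ also gives $\|H'_t\|=O_*(1)$.

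### A.2 Proof of Lemma 3

On $[0,s_1]$, the function $\theta\mapsto\sum_is_i(s_i-\theta)_+$ decreases strictly from $\sum_is_i^2\ge d(T-1)>mT$ to $0$. So $\theta$ exists, is unique, and is at most $2\sqrt T$. Since $\sum_is_i\le d\sqrt T$, we have $mT\ge d(T-1)-\theta d\sqrt T$, which gives $\theta\ge\sqrt T/2$.

Let $e_\pm=\sqrt T\pm\sqrt d$, $z=e_+-\theta$, and $S_j(x)=\sum_i(s_i-e_++x)_+^j$ for $j=1,2$. Then
$$m\sqrt T/2\le S_1(z)\le2m\sqrt T,\qquad\rho^2=\frac{S_2(z)}{\theta S_1(z)}. \tag{14}$$
We always have $S_j(x)\le dx^j$, and $S_j(x)\asymp dx^j$ for $x\ge4\sqrt d$. In particular $z\ge m\sqrt T/(2d)$.

If $T>d^4$, then $z\ge4\sqrt d$, and (14) gives $\rho^2\asymp z/\sqrt T\asymp m/d$. This is the claimed order.

Now let $T\le d^4$. The Marchenko–Pastur density of the singular values, normalized to have mass $d$, is
$$n(s)=\frac{\sqrt{(e_+^2-s^2)(s^2-e_-^2)}}{\pi s},\qquad e_-\le s\le e_+ .$$
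For $0\le x\le\sqrt d/2$, it satisfies
$$n(e_+-x)=K\sqrt x\,\big(1+O(x/\sqrt d)\big),\qquad K=\frac{2\sqrt2\,(dT)^{1/4}}{\pi\sqrt{e_+}}\asymp d^{1/4}.$$

Define $\ell_i$ by $\int_{\ell_i}^{e_+}n=i$. We use eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10). For any fixed $\epsilon>0$, and uniformly over $d\le T\le d^4$, it gives with probability tending to one
$$|\lambda_i(G)^2-\ell_i^2|\le\sqrt{dT}\,d^{-2/3+\epsilon}\qquad\text{for all }i\le d/2 .$$
These $\ell_i$ are of order $\sqrt T$, and $\operatorname{Var}\lambda_i(G)\le1$. Hence $|s_i-\ell_i|\le3$ for $i\le d/2$ once $d$ is large.

Comparing sums with integrals yields, for $1\le x\le c\sqrt d$ with $c$ small,
$$S_1(x)=\tfrac4{15}Kx^{5/2}\big(1+O(\eta)\big),\qquad S_2(x)=\tfrac{16}{105}Kx^{7/2}\big(1+O(\eta)\big),\qquad\eta=\frac1x+\frac x{\sqrt d}. \tag{15}$$
By monotonicity, $S_j(x)\asymp x^j\min(d,d^{1/4}x^{3/2})$ for all $x$ above a universal constant. By (14), $z$ exceeds this constant when $d$ is large. Therefore
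$$z\asymp\big(m\sqrt T\,d^{-1/4}\big)^{2/5}+m\sqrt T/d,\qquad\rho^2\asymp z/\sqrt T .$$
This proves the claimed order. It also gives $\rho^2\le c(m/d)^{2/5}\le1$.

If $m^2T/d^3\to0$, then $z\to\infty$ and $z/\sqrt d\to0$. In that case $mT\sim e_+S_1(z)$ and $\rho^2\sim4z/(7e_+)$, and (15) gives the stated constant.

If $m^2T/d^3\to\infty$, then $z/\sqrt d\to\infty$, so $h_i\sim z$ and $s_i\sim\sqrt T$ uniformly in $i$. Hence $z\sim m\sqrt T/d$ and $\rho^2/\omega^2=\|h\|^2/(mT)\sim m/d$. This gives $\rho^2\sim m/(d-m)$. ∎

### A.3 Proof of Lemma 6

Each function in the minimum defining $\Lambda$ is $2\sqrt{17}$-Lipschitz in the data. Thus $\Lambda$ has bounded variance, and it suffices to show
$$\theta\,\mathbb E\Lambda\le T\sqrt m/\omega+cT/\sqrt m .$$
In this proof, (11) is used with $\kappa=1$.

**Reduction to the auxiliary process.** By the minimax theorem,
$$\theta\Lambda=\max_{\|w\|_F\le2\theta}\ \min_{\max_t\|\Delta_t\|\le4}\Big\{\theta\|\Delta\|_*+\sum_t\langle w_t,X_t\Delta_t-\varepsilon_t\rangle\Big\}.$$
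Set $x_t=\|w_t\|-1$. Then $x_t\ge-1$ and $\sum_tx_t^2\le25T$. Define
$$\psi=\theta\|\Delta\|_*+\mu\sqrt m\sum_t\big[\varphi(x_t)+\varphi(\omega_t-\omega)\big].$$
We have $\gamma_t\|w_t\|\omega_t\ge\gamma_t\omega-|\gamma_t||\omega_t-\omega|-5|\gamma_t||x_t|$. Absorbing the last two terms with (11) and (12), and then applying (10), gives
$$\theta\,\mathbb E\Lambda\le\mathbb E\max_w\min_\Delta(A+\psi)+cT/\sqrt m. \tag{16}$$

**Choice of $\Delta$.** Given $w$, we take $\Delta=\tau H\operatorname{diag}(a)$ for a vector $a$ chosen below. Let
$$n_t=\theta\tau q_t(H),\qquad p_t=\tau\langle G_t,H_t\rangle,\qquad\rho_t=\tau\|H_t\|.$$
By (8), $A+\theta\|\Delta\|_*\le\sum_tf_t(a_t,x_t)$, where
$$f_t(a,x)=\tfrac12n_t(1+a^2)+(1+x)\Big(\|k_t\|\sqrt{1+a^2\rho_t^2}-ap_t+\gamma'_t\Big).$$

From (2) and the definition of $\theta$, we get $\mathbb En_t=\sqrt m/\omega$, $\mathbb Ep_t=\omega\sqrt m$ and $\mathbb E\rho_t^2=\rho^2$. Jensen's inequality then gives $\mathbb Ef_t(1,0)\le\sqrt m/\omega$.

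Apply (13) with $b_i=\theta h_i$, $s_ih_i$ and $h_i^2$, and use $\|H'_t\|=O_*(1)$. This shows that
$$\xi_t:=|n_t-\sqrt m/\omega|+|p_t-\omega\sqrt m|+\sqrt m|\rho_t-\rho|+\big|\|k_t\|-\sqrt m\big|+|\gamma'_t|=O_*(1).$$

*Tasks with $\xi_t\le\sqrt m$.* Take $a_t=1+z_t$ with $z_t=\min(x_t,1)/3$. Then $\rho_t\le2$, so $\|\Delta_t\|\le4$.

Let $\bar f$ be the function $f_t$ with $(n_t,p_t,\rho_t,\|k_t\|,\gamma'_t)$ replaced by $(\sqrt m/\omega,\omega\sqrt m,\rho,\sqrt m,0)$. Concavity of the square root and $\rho\le1$ give
$$\bar f(a_t,x_t)-\bar f(1,0)\le\frac{\sqrt m}\omega\Big(-x_tz_t+\tfrac12(2+x_t)z_t^2\Big)\le-\frac{\sqrt m}9\varphi(x_t).$$
The difference $f_t-\bar f$ has the form $g_1(a)+(1+x)g_2(a)$, where $g_1$, $g_2$ and their derivatives are bounded by $c\xi_t$ on $[0,2]$. Hence
$$f_t(a_t,x_t)-f_t(1,0)\le-\frac{\sqrt m}9\varphi(x_t)+c\xi_t|x_t| .$$
We also have $\varphi(\omega_t-\omega)\le(a_t\rho_t-\rho)^2\le\varphi(x_t)+8\xi_t^2/m$. Since $3\mu<1/9$, inequality (11) shows that task $t$, with its two penalties in $\psi$, contributes at most
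$$f_t(1,0)+x_t^2/(4m^3)+c\,\Phi(c\xi_t).$$

*Tasks with $\xi_t>\sqrt m$.* Take $a_t=0$. The contribution is at most
$$f_t(1,0)+c\xi_t(1+|x_t|)\le f_t(1,0)+(1+|x_t|)^2/\sqrt m+c\,\xi_t^4/\sqrt m .$$

Sum these bounds and use $\sum_tx_t^2\le25T$. The result no longer depends on $w$, and its expectation is at most $T\sqrt m/\omega+cT/\sqrt m$. With (16), this proves the lemma. ∎

### A.4 Proof of Lemma 7

Write $N=M^*+\Delta$ and define
$$\psi(\Delta)=\theta\big(\|N\|_*-\|M^*\|_*-\beta\big)-2\mu\sqrt m\,\Gamma(\Delta)+\frac{\|\Delta\|_F^2}{2\kappa m^3}.$$
Let each $w_t$ range over the unit sphere. By (10), the variable
$$L=\inf_\Delta\Big\{\sum_t\big(\|X_t\Delta_t-\varepsilon_t\|+\gamma_t\omega_t\big)+\psi(\Delta)\Big\}$$
stochastically dominates
$$L'=\inf_\Delta\Big\{\sum_t\big(\omega_t\|k_t\|+\gamma'_t\big)-\langle G,\Delta\rangle+\psi(\Delta)\Big\}.$$

For the minimizer $J$ in $\Gamma(\Delta)$, we have $|\omega_t-\omega|\le\|\Delta_t-J_t\|$. So (11) gives
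$$\sum_t\gamma_t\omega_t\le\omega\sum_t\gamma_t+\mu\sqrt m\,\Gamma(\Delta)+\frac{\|\Delta\|_F^2+T}{2\kappa m^3}+\sum_t\Phi(|\gamma_t|).$$
Thus (4) holds with $W=(-L)_++\omega|\sum_t\gamma_t|+\sum_t\Phi(|\gamma_t|)+T/m^3$. Since $\sqrt T\le T/\sqrt m$, it remains to prove that $\mathbb E(-L')_+\le c\kappa rT/\sqrt m$.

**An approximate subgradient.** Let $M^*=U\Sigma V^\top$ be a compact SVD. Obtain $\bar V$ from $V$ by setting to zero the rows of norm larger than $\alpha=\mu\sqrt{m/T}/16$. The norms of these rows sum to at most $r/\alpha$. Define
$$Y=U\bar V^\top+(I-UU^\top)Q(I-\bar V\bar V^\top).$$
Then $Y^\top Y\preceq\bar V\bar V^\top+(I-\bar V\bar V^\top)^2\preceq I$, and $\langle Y,M^*\rangle\ge\|M^*\|_*-\kappa r/\alpha$. With $F=\theta(Q-Y)$, the inequality $\|N\|_*\ge\langle Y,N\rangle$ therefore gives
$$\theta\big(\|N\|_*-\|M^*\|_*\big)\ge\langle G-H-H'-F,\Delta\rangle-c\kappa rT/\sqrt m. \tag{17}$$

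The matrix $F$ has rank at most $2r$ and operator norm at most $4\sqrt T$. Its columns satisfy $\|F_t\|\le\theta\|U^\top Q_t\|+2\theta\alpha$.

By (13), $\theta\|Q_t\|\le2\sqrt d+O_*(1)$. The direction of $Q_t$ is uniform, so $\theta\|U^\top Q_t\|\le2\sqrt r+O_*(1)$. For large $c_0$, it follows that $\|F_t\|\le\mu\sqrt m/2+O_*(1)$.

**Expansion around the predicted error.** From now on, take $J_t=\rho H_t/\|H_t\|$ and $x_t=\|\Delta_t-J_t\|$. By Mirsky's inequality and (13),
$$\Gamma(\Delta)\le\sum_t\varphi(x_t)+\|J-\tau H\|_F^2,\qquad\mathbb E\|J-\tau H\|_F^2\le cT/m. \tag{18}$$

The convex function $v\mapsto\sqrt{1+\|v\|^2}$ has Hessian at least $5^{-3/2}I$ on the ball of radius $2$. Expand it at $J_t$ for $x_t\le1$, and use convexity for $x_t>1$. This gives
$$\sqrt m\,\omega_t\ge\frac{\sqrt m}\omega+\frac{\langle J_t,\Delta_t\rangle}\tau+3\mu\sqrt m\,\varphi(x_t). \tag{19}$$
By (2), the constant terms sum to $\theta\beta$.

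Set $\Xi=H-J/\tau+H'+F$ and $\xi_t=|\|k_t\|-\sqrt m|+\|\Xi_t\|$. By (17), (18) and (19), the objective of $L'$ is at least
$$\sum_t\Big(\mu\sqrt m\,\varphi(x_t)+\frac{x_t^2}{4\kappa m^3}-\xi_tx_t\Big)-Z',$$
where
$$Z'=\omega\Big|\sum_t(\|k_t\|-\sqrt m)\Big|+\Big|\sum_t\gamma'_t\Big|+\langle\Xi,J\rangle_++2\mu\sqrt m\|J-\tau H\|_F^2+\frac{c\kappa rT}{\sqrt m}.$$
By (11), we conclude that $(-L')_+\le Z'+\sum_t\Phi(\xi_t)$.

**Bounding the remainders.** We have $\xi_t\le\|F_t\|+O_*(1)$ and $\|F\|_F^2\le32rT$. So (12) gives $\sum_t\mathbb E\Phi(\xi_t)\le c\kappa rT/\sqrt m$.

The first two terms of $Z'$ have expectation at most $c(T/\sqrt m+\sqrt T)$, and the fourth is controlled by (18). For the third, Cauchy–Schwarz and (2) give $\langle H-J/\tau,J\rangle\le0$. Hence
$$\langle\Xi,J\rangle\le\tau\sum_ih_i(\lambda_i(G)-s_i)+\tau h_1\|F\|_*+\|H'+F\|_F\|J-\tau H\|_F .$$
The first term is centered and $\sqrt T$-Lipschitz in $G$. The second is at most $crT/\sqrt m$. The third has expectation at most $c\sqrt{rT}\sqrt{T/m}$. Altogether, $\mathbb EZ'\le c\kappa rT/\sqrt m$. ∎

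### A.5 Proof of Lemma 8

Fix $t$. Let $M'$ be a minimum trace norm interpolator of the other tasks, with $M'_t=0$, chosen as a function of their data only.

**On $\mathcal E$, the matrix $M'$ uses many directions.** Let $N$ be $M'$ with its columns shrunk as in Section 4.2, and let $\epsilon=r/m+m^{-1/2}$. On $\mathcal E$,
$$\|N\|_*\le\|M'\|_*\le\|\hat M\|_*\le\|M^*\|_*+\beta+c\sqrt T,\qquad Z\le c_\kappa\epsilon\sqrt m\,T .$$
So (6) gives both $\Gamma(N-M^*)\le c_\kappa\epsilon T$ and $\|N-M^*\|_*\ge\beta-c_\kappa\epsilon\sqrt{mT}$. By (7), $\|N-M^*\|_F\le(\rho+c_\kappa\sqrt\epsilon)\sqrt T$.

Both $\rho$ and $\epsilon$ are arbitrarily small for large $c_0$. Since $M^*$ has rank at most $m$ and $\beta\ge\sqrt{mT}/3$,
$$\sum_{i>2m}\lambda_i(M')\ge\sum_{i>3m}\lambda_i(N-M^*)\ge\|N-M^*\|_*-\sqrt{3m}\,\|N-M^*\|_F\ge\frac{\sqrt{mT}}{12}.$$

Set $\delta=\sqrt{T/m}/24$. Let $D_0$ be the matrix $D=(M'M'^\top)^{1/2}$ with its eigenvalues capped at $\delta$. Either $\lambda_{2m}(M')\ge\delta$, or the eigenvalues of index above $2m$ are unchanged. In both cases, on $\mathcal E$,
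$$\operatorname{tr}D_0\ge2m\delta. \tag{20}$$
The event (20) depends only on the other tasks. We now condition on their data and assume only (20).

**Comparison of the two optima.** Suppose that $X_tD_0^{1/2}b=y_t$. Write $D_0^{1/2}b=D^{1/2}b'$ with $\|b'\|\le\|b\|$. Also write $M'=D^{1/2}L_2$, where $\|L_2\|_F^2=\operatorname{tr}D$ and column $t$ of $L_2$ is zero. Replacing that column by $b'$ gives an interpolator of all tasks, so
$$\|\hat M\|_*\le\|M'\|_*+\|b\|^2/2 .$$
Conversely, setting column $t$ of $\hat M$ to zero and using (8) gives $\|M'\|_*\le\|\hat M\|_*-q_t(\hat M)/2$. Therefore $q_t(\hat M)\le\|b\|^2$.

**A short vector $b$.** Take the shortest solution $b$ that is orthogonal to $D_0^{1/2}M^*_t$. The restriction of $X_tD_0^{1/2}$ to this orthogonal complement is independent of $X_tM^*_t$, and hence of $y_t$. By rotation invariance in $\mathbb R^m$, we may align $y_t$ with the first coordinate.

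Then $\|b\|^2$ is distributed as $\|y_t\|^2/\|\Pi D_0^{1/2}g\|^2$. Here $g$ is the first row of $X_t$, and $\Pi$ projects orthogonally to $D_0^{1/2}M^*_t$ and to the other $m-1$ rows of $X_tD_0^{1/2}$. The denominator is independent of the numerator.

The eigenvalues of $\Pi D_0\Pi$ lie in $[0,\delta]$, and by (20) they sum to at least $m\delta$. Concavity of the logarithm thus gives, for $\zeta\ge0$,
$$\mathbb E\exp\big(-\zeta\|\Pi D_0^{1/2}g\|^2\big)\le(1+2\zeta\delta)^{-m/2}.$$
Integrating against $\zeta^{j-1}d\zeta$ bounds the negative moments of the denominator by those of $\delta\chi^2_m$. Also, $\|y_t\|^2$ is stochastically smaller than $\kappa^2\chi^2_m$. For $j\le m/4$, we obtain
$$\mathbb E\|b\|^{2j}\le\Big(\frac{\kappa^2}\delta\Big)^j\prod_{i=1}^j\frac{m+2i-2}{m-2i}\le\Big(\frac{3\kappa^2}\delta\Big)^j=\big(72\kappa^2\sqrt{m/T}\big)^j .$$
Since $\mathcal E$ implies (20), the lemma follows. ∎
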